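\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\e}{{\rm e}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title[Random matrices with adapted entries]{On the singularity of random matrices with adapted, bounded integer entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ by $n$ matrices whose entries are bounded integers, drawn one at a time and row after row. The law of each entry may depend arbitrarily on the earlier ones, provided its atoms stay bounded away from $1$. We show that the largest possible singularity probability in this class is $\exp(-n^{1/2+o(1)})$. Thus Koml\'os's theorem remains true for such matrices, whereas the exponential bound known for independent entries does not.
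\end{abstract}

\maketitle

\section{Introduction}

Consider a random $n\times n$ matrix $M_n=(a_{ij})$ whose entries are produced row after row, and from left to right within a row. Fix $B\ge1$ and $\rho\in]0,\frac12[$, and put $p_0=1-\rho$. Our only assumption is the following.
\begin{itemize}
\item[(A)] {\em The $a_{ij}$ are integers in $[-B,B]$, and for all $i,j$ and $x$, almost surely,}
$$\P(a_{ij}=x\mid \mbox{the entries produced before } a_{ij})\le p_0 .$$
\end{itemize}
One may think of an adversary who sees the past and chooses the bias of each new coin, with the aim of making $M_n$ singular. For entries in $\{0,1\}$ this is the source of Santha and Vazirani \cite{SV}. We determine how well the adversary can do, up to logarithmic factors in the exponent.

\begin{prop}\label{upper}
If $M_n$ satisfies \emph{(A)} and $n\ge2$, then
$$\P(M_n \mbox{ is singular})\le C\exp\big(-c\sqrt n/(\ln n)^2\big),$$
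where $c,C>0$ depend only on $B$ and $\rho$.
\end{prop}

\begin{prop}\label{lower}
For every $\rho\in]0,\frac12[$ there is $C>0$ such that, for all large $n$, some random matrix $M_n$ with entries in $\{0,1\}$ satisfies \emph{(A)} and
$$\P(M_n \mbox{ is singular})\ge \exp\big(-C\sqrt n\,(\ln n)^{5/2}\big).$$
\end{prop}

For independent fair coins, Koml\'os \cite{Ko} proved that the singularity probability tends to $0$. An exponential bound was found by Kahn, Koml\'os and Szemer\'edi \cite{KKS}, the exact rate by Tikhomirov \cite{T}, and the asymptotics by Hu, Song and Wu \cite{HSW}. Bruneau and Germinet \cite{BG} let every entry have its own uniformly non-degenerate law, and obtained $O(n^{-1/2})$ from the Bernoulli decomposition of \cite{AGKW}. In that generality the probability is now known to be exponentially small, by work of Hunter, Kwan and Sauermann \cite{HKS}; see \cite{BVW} for discrete laws and \cite{P} for higher corank.

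In these results the laws are chosen in advance. Hypothesis (A) asks what happens when they are chosen along the way, and we know of no earlier bound in that case, even $o(1)$. Some restriction on the values is then necessary. Indeed, fill $n-1$ rows with independent signs, let $D$ be the upper left minor of order $n-1$, and, if $D\neq0$, take $a_{nj}\in\{0,D\}$ for $j<n$. The determinant vanishes for an integer value of $a_{nn}$, to which one may give mass $p_0$.

The proof in \cite{BG} combines an elementary bound on the probability of falling into a subspace with a Littlewood--Offord inequality. The first survives under (A) but the second does not, since a walk that is biased towards the origin stays near it. Moreover, the least singular value of $M_n$ can be at most $\e^{-cn/\ln n}$ with probability tending to $1$ (Remark~\ref{ill}). We therefore argue arithmetically. A subspace that the adversary can hit contains a large subspace of small height, supported on the last coordinates. A potential which decreases as rows are added shows that the span of the rows is unlikely to acquire such a structure.

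Two of our tools have close counterparts in the recent work \cite{OAI} on symmetric sign matrices. The reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS} is used there to bound the height of the span of a large subset of the cube, and Lemma~\ref{lem:RM} adapts that argument. Nested minimizers of a height plus a rank distance also appear there, as a way of counting subspaces. The device of listing in advance the primes that need to be watched is borrowed from Nguyen and Wood \cite{NW}.

\section{Proofs}

Throughout, $n$ is large, $\lambda=\ln n$, and $c,C$ are positive constants that depend only on $B$ and $\rho$. The rows of $M_n$ are $X_1,\dots,X_n$, and $V_i\subset\Q^n$ is the span of the first $i$ of them. We write $E_\ell\simeq\Q^\ell$ for the space of vectors supported on the last $\ell$ coordinates.

A random vector $\xi\in\Z^\ell$ is \emph{admissible} if each coordinate lies in $[-B,B]$ and has, given the previous ones, no atom larger than $p_0$. Given all earlier entries, any final segment of a row is admissible. If $F$ is an affine subspace over $\Q$, or over $\Z/p\Z$ with $p>2B$ prime, then Odlyzko's bound \cite{O} holds:
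\begin{equation}\label{odl}
\P(\xi\in F)\le p_0^{\codim F}.
\end{equation}
Indeed, the equations of $F$ in echelon form express $\codim F$ coordinates in terms of earlier ones.

The \emph{height} of a subspace $Z\subset\Q^n$ is $h(Z)=\ln\covol(Z\cap\Z^n)\ge0$. We use the following standard facts, see \cite{S,C}. Only finitely many subspaces have height below a given bound, $h(Z^\perp)=h(Z)$, and
\begin{equation}\label{sub}
h(Y+Z)+h(Y\cap Z)\le h(Y)+h(Z).
\end{equation}
If $\dim Z=r$, the successive minima of $Z\cap\Z^n$ are at least $1$, and by Minkowski's second theorem their product is at most $r^{r/2}\e^{h(Z)}$. A lattice of rank $r$ with $r$ independent vectors of length at most $R$ has a basis of vectors of length at most $rR$.

Everything rests on the next lemma, whose proof is given in the appendix.

\begin{lem}\label{lem:RM}
Let $1\le s\le\ell\le n$ and let $\xi\in\Z^\ell$ be admissible. Let $\|\cdot\|$ be any Euclidean norm on $\R^\ell$, and $T\subset\Z^\ell$ a set of $\|\cdot\|$-diameter at most $4B\sqrt\ell$ with $\P(\xi\in T)\ge p_0^s$. Then the lattice generated by $T-T$ has a sublattice of rank at least $\ell-2s$ whose covolume for $\|\cdot\|$ is at most $(\lambda^2\sqrt{\ell/s})^\ell$.
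\end{lem}

Call a subspace $Z\subset\Q^n$ \emph{$s$-heavy} if $\P(\xi\in Z)\ge p_0^s$ for some admissible $\xi\in\Z^n$. This property is preserved when $Z$ or $s$ is enlarged. Conditioning on a suitable value of the first $n-\ell$ coordinates and applying Lemma~\ref{lem:RM}, we see that for $1\le s\le\ell\le n$ an $s$-heavy $Z$ contains a subspace $Y$ with
\begin{equation}\label{heavy}
Y\subset E_\ell,\qquad \dim Y\ge\ell-2s,\qquad h(Y)\le\ell\ln\big(\lambda^2\sqrt{\ell/s}\big)\le\ell\lambda .
\end{equation}

Let $Z$ be a subspace determined by the first $i_0$ rows. A step $i\ge i_0$ is a \emph{stall} for $Z$ if $X_{i+1}\in Z+V_i\ne\Q^n$. The stall is \emph{$s$-costly} if $Z+V_i$ is not $s$-heavy. By \eqref{odl}, every stall is $\frac12$-costly.

\begin{lem}\label{lem:stall}
The probability that $Z$ has at least $k$ stalls, the first $k$ of which are $s$-costly, is at most $Cp_0^{sk/2}$.
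\end{lem}

\begin{proof}
Condition on the first $i_0$ rows. Let $k_j$ be the number of those $k$ stalls that occur when $Z+V_i$ has codimension $j\ge1$. Every other step up to the $k$th stall lowers the codimension by one, so the $k_j$ determine the times of the stalls. An $s$-costly stall at codimension $j$ has conditional probability at most $\min(p_0^s,p_0^j)\le p_0^{(s+j)/2}$. Summing over the $k_j$ gives at most $p_0^{sk/2}\prod_{j\ge1}(1-p_0^{j/2})^{-1}$.
\end{proof}

Our first estimate controls the change of height when one random vector is added.

\begin{lem}\label{lem:step}
Let $\ell\le n$, and let $Z\subset\Q^\ell$ have codimension $w\ge\lambda^2$ and height at most $n^2$. Let $f\in\Q^\ell$ have a common denominator and numerators bounded by $\e^{n^2}$, and let $X=f+\xi$ with $\xi$ admissible. With probability at least $1-\e^{-cw}$,
\begin{equation}\label{step}
X\notin Z\qquad\mbox{and}\qquad h(Z+\Q X)-h(Z)\ge\frac12\ln\ell-C\,\frac{\ell}{w}\ln\frac{\lambda\ell}{w}.
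\end{equation}
\end{lem}

\begin{proof}
Let $\Pi$ be a $w\times\ell$ matrix, with entries bounded by $\e^{2n^2}$, whose rows are a basis of $Z^\perp\cap\Z^\ell$. It maps $\Z^\ell$ onto $\Z^w$, with kernel $Z\cap\Z^\ell$. For $X\notin Z$, let $\gamma$ be the positive rational such that $\Pi X/\gamma$ is a primitive integer vector. Then
\begin{equation}\label{incr}
h(Z+\Q X)-h(Z)=\ln\dist(X,Z)-\ln\gamma .
\end{equation}
Put $s=w/4$ and $K=2(\lambda^2\sqrt{\ell/s})^{2\ell/w}$. With this $s$, Lemma~\ref{lem:RM} produces lattices $L_0$ of rank at least $\ell-w/2$ and of covolume less than $K^{w/2}$.

\emph{The distance.} Let $T$ be the set of $x\in\Z^\ell\cap[-B,B]^\ell$ with $\dist(f+x,Z)\le\sqrt\ell/K$. Its diameter is at most $4B\sqrt\ell$ for the norm $\|x\|^2=|x|^2+K^2\dist(x,Z)^2$. If $L_0\subset\Z^\ell$ has rank at least $\ell-w/2$, its span meets $Z^\perp$ in dimension at least $w/2$. Since $\|\cdot\|\ge K|\cdot|$ on $Z^\perp$ and $\|\cdot\|\ge|\cdot|$ everywhere, the min-max principle shows that $L_0$ has $\|\cdot\|$-covolume at least $K^{w/2}$. Hence $\P(\xi\in T)<p_0^{s}$.

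\emph{Small primes.} Let $p\le2B$ be prime, and let $g$ be the least power of $p$ with $g\ge K$. Let $T$ now be the set of $x\in\Z^\ell\cap[-B,B]^\ell$ for which $\Pi(f+x)/g$ is $p$-integral. Any lattice $L_0$ contained in the one generated by $T-T$ is annihilated by $\Pi$ modulo $g$. If its rank is at least $\ell-w/2$, its saturation is a direct summand of $\Z^\ell$ whose image in $(\Z/g\Z)^w$ has at least $g^{w/2}$ elements. So $L_0$ has index at least $g^{w/2}$ in its saturation, and $\covol L_0\ge K^{w/2}$. Again $\P(\xi\in T)<p_0^s$. Outside this event, the $p$-part of $\gamma$ is less than $K$.

\emph{Large primes.} Call a prime $p>2B$ \emph{active} if $\Pi X/p$ is $p$-integral. By \eqref{odl}, a fixed prime is active with probability at most $p_0^w$. Let $k=\lfloor w/2\rfloor$, and choose $j$ such that the columns of $\Pi$ with index greater than $j$ span a space $S$ of dimension $k$. Take $k$ of these columns that form a basis of $S$, and let $\mu$ be one of their non-zero $k\times k$ minors.

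Now condition on $\xi_1,\dots,\xi_j$, which determines $\Pi X$ modulo $S$. Except with probability $p_0^{w-k}$ we have $\Pi X\notin S$. In that case $\Pi X$ and the $k$ chosen columns have a non-zero minor $\mu'$ of order $k+1$, whose value is already determined. Every active prime divides the numerator of $\mu'$. If $p\nmid\mu$, the remaining columns have rank at least $k$ modulo $p$, so $p$ is active with conditional probability at most $p_0^k$. Both $\mu$ and the numerator of $\mu'$ are bounded by $\e^{Cn^3}$, and so have at most $n^4$ prime factors. Thus some prime is active with probability at most $p_0^{w-k}+n^4p_0^w+n^4p_0^k$.

Altogether, with probability at least $1-\e^{-cw}$, we have $\dist(X,Z)>\sqrt\ell/K$ and $\gamma\le K^{2B}$. We conclude by \eqref{incr}.
\end{proof}

We now introduce the potential. Fix $\ell\le n$, $\alpha\ge\lambda$ and $\beta>0$, and write $E=E_\ell$ and $U_i=V_i\cap E$. For subspaces $Y,U\subset E$, with codimensions taken in $E$, set
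\begin{align*}
\phi(Y,U)&=\beta\codim(Y+U)-\alpha\dim\big((Y+U)/Y\big)-h(Y)\\
&=(\alpha+\beta)\codim(Y+U)-\alpha\codim Y-h(Y),
\end{align*}
and $\Phi(U)=\max_Y\phi(Y,U)$. Then $\Phi(U)\ge\phi(E,U)=0$, and $\Phi$ does not increase when $U$ grows. If $U\subset U'$, then \eqref{sub} and the inclusion $(Y\cap Y')+U\subset(Y+U)\cap(Y'+U')$ give
$$\phi(Y\cap Y',U)+\phi(Y+Y',U')\ge\phi(Y,U)+\phi(Y',U').$$
Applying this to maximizers $Y$ for $U$ and $Y'$ for $U'$, we find that
\begin{equation}\label{nested}
\mbox{every maximizer for $U$ is contained in a maximizer for $U'$.}
\end{equation}

\begin{lem}\label{lem:descent}
There is a constant $C_1$ with the following property. Let $n^{1/5}\le d\le n-m$. Condition on the first $m$ rows, assumed linearly independent and such that $V_m+E=\Q^n$. Suppose that
$$\Delta:=\min_{Y\subset E}\Big\{h(Y)+\alpha\dim\big((Y+U_m)/Y\big)+\beta\dim\big((Y+U_m)/U_m\big)\Big\}$$
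satisfies
\begin{equation}\label{budget}
\Delta+\tfrac12(n-m-4d)\ln\ell-C_1\ell\ln^2(\lambda\ell/d)>4\beta d .
\end{equation}
Then, with probability at least $1-\e^{-cd^2}$, some maximizer $Y$ for $U_{n-d}$ satisfies $\codim(Y+U_{n-d})<d/4$. In that case $\Phi(U_{n-d})<\beta d/4$.
\end{lem}

\begin{proof}
The space $U_m$ has codimension $n-m$ in $E$, so $\Delta=\beta(n-m)-\Phi(U_m)$. By \eqref{nested} we may choose maximizers $Y_m\subset Y_{m+1}\subset\cdots$ for $U_m,U_{m+1},\dots$, with $Y_i$ determined by the first $i$ rows. Put $Z_i=Y_i+U_i$ and $w_i=\codim Z_i$. From $\phi(Y_i,U_i)\ge\phi(U_i,U_i)$ we get $h(Y_i)\le h(U_i)$. Hence, by \eqref{sub} and Hadamard's inequality, $h(Z_i)\le2h(U_i)\le2h(V_i)\le n^2$.

Fix $n-\ell$ of the first $m$ rows which span $\Q^n$ modulo $E$. Subtracting a combination of them from $X_{i+1}$ gives a vector $X=f+\xi\in E$ with $U_{i+1}=U_i+\Q X$. Here $\xi$ consists of the last $\ell$ entries of $X_{i+1}$, and $f$ is determined by earlier entries. By Cramer's rule, $f$ obeys the bounds of Lemma~\ref{lem:step}.

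A step $i\in[m,n-d[$ with $w_i\ge d/4$ is called \emph{bad} if \eqref{step} fails for $Z_i$ and $X$. If it is not bad, it is called \emph{regular} when $Z_{i+1}=Z_i+\Q X$, and a \emph{jump} otherwise. The probability of $d$ bad steps is at most $n^d\e^{-cd^2}$, and the factor $n^d$ can be absorbed by decreasing $c$.

Suppose that there are fewer than $d$ bad steps and that $w_{n-d}\ge d/4$. We seek a contradiction. We have $w_m\le n-m$. A regular step lowers $w_i$ by one, and a jump lowers it by at least two. Among the $n-m-d$ steps there are therefore at most $2d$ jumps, and at least $n-m-4d$ regular steps. We claim that at a regular step
\begin{equation}\label{drop}
\Phi(U_i)-\Phi(U_{i+1})\ge\beta+\min\{\alpha,\;h(Z_{i+1})-h(Z_i)\}.
\end{equation}
If $Y_{i+1}\subset Z_i$, then $Y_{i+1}+U_i=Z_i$, so $\Phi(U_{i+1})=\phi(Y_{i+1},U_i)-\alpha-\beta$. Otherwise $Y_{i+1}+Z_i=Z_{i+1}$, and $Y'=Y_{i+1}\cap Z_i$ is a hyperplane of $Y_{i+1}$ with $Y'+U_i=Z_i$. In this case
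$$\Phi(U_{i+1})=\phi(Y',U_i)-\beta-\big(h(Y_{i+1})-h(Y')\big),$$
and $h(Y_{i+1})-h(Y')\ge h(Z_{i+1})-h(Z_i)$ by \eqref{sub}. This proves \eqref{drop}.

The right-hand side of \eqref{step} is at most $\alpha$, and the $w_i$ at regular steps are distinct integers of $[d/4,\ell]$. Since $\Phi$ is non-negative and non-increasing, summing \eqref{drop} gives
$$\Phi(U_m)\ge(n-m-4d)\big(\beta+\tfrac12\ln\ell\big)-C_1\ell\ln^2(\lambda\ell/d).$$
This contradicts \eqref{budget}.
\end{proof}

We use Lemma~\ref{lem:descent} to propagate the following two events:
\begin{itemize}
\item $\cA(d,s)$: no $s$-heavy subspace of codimension at least $d/2$ contains $V_{n-d}$;
\item $\cB(d,s)$: no proper $s$-heavy subspace contains $V_{n-d}$.
\end{itemize}

\begin{lem}\label{lem:transfer}
Let $\ell\le n$ and $d$ be powers of $2$ with $n^{1/5}\le d\le\ell/128$, and let $\sigma\ge\ell\lambda^{5/2}$. Put $G=\frac{\sigma}{100}\ln\frac1{p_0}$ and $\eta=\e^{-c\ell}+\e^{-cd^2}$.
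\\
1. The probability that $\cA(\ell/2,\sigma)$ holds and $\cA(d,\ell/2048)$ fails is at most $C\eta$.
\\
2. Let $1\le s\le\ell/(512d)$ and $s'>0$, and assume that $16\ell\lambda d<G$. The probability that $\cA(\ell/2,\sigma)$ and $\cB(d,s')$ hold and $\cB(d/2,s)$ fails is at most $C\eta+Cp_0^{s'd/8}$.
\end{lem}

\begin{proof}
Take $m=n-\ell/2$, $\alpha=16G/\ell$ and $\beta=G/(8d)$, so that $\beta\ge\alpha\ge\lambda$. On $\cA(\ell/2,\sigma)$, if $\dim Y_0\le\ell/4$, then $Y_0+V_m$ is not $\sigma$-heavy, so all stalls $i<m$ for $Y_0$ are $\sigma$-costly.

We first check the hypotheses of Lemma~\ref{lem:descent}. If the first $m$ rows are dependent, the zero subspace has such a stall. If $V_m+E\ne\Q^n$, then $E$ has at least $\ell/2$ stalls. By Lemma~\ref{lem:stall} we may discard both cases, at a cost of $C\e^{-c\ell}$. Then $\dim U_m=\ell/2$.

Suppose that $\Delta<G$. Then some $Y\subset E$ satisfies
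$$h(Y)<G,\qquad \dim Y\ge7\ell/16,\qquad \dim(Y+V_m)\le m+\ell/16 .$$
The product of the successive minima of $Y\cap\Z^n$ is at most $\e^{2G}$, so the first $\ell/4$ of them are at most $\e^{11G/\ell}$. The corresponding vectors span a space $Y_0$ of dimension $\ell/4$. Since $E$ contains at most $\e^{12G}$ integer vectors of this length, $Y_0$ belongs to a deterministic list of at most $\e^{3G\ell}$ spaces. As $\dim(Y_0+V_m)\le m+\ell/16$, it has at least $\ell/8$ stalls $i<m$. By Lemma~\ref{lem:stall}, the probability that this happens on $\cA(\ell/2,\sigma)$ is at most $C\e^{3G\ell}p_0^{\sigma\ell/16}\le C\e^{-c\ell}$.

We may thus assume that $\Delta\ge G$. Then \eqref{budget} holds, because $4\beta d=G/2$ and $\ell\lambda^2=o(G)$. Except with probability $\e^{-cd^2}$, we obtain a maximizer $Y_*$ for $U_{n-d}$, determined by the first $n-d$ rows, such that
\begin{equation}\label{out}
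\codim(Y_*+U_{n-d})<d/4\qquad\mbox{and}\qquad\Phi(U_{n-d})<G/32 .
\end{equation}
Note that if $Z\supset V_m$, the codimension of $Z\cap E$ in $E$ equals that of $Z$ in $\Q^n$.

1. Let $s=\ell/2048$, and let $Z\supset V_{n-d}$ be $s$-heavy and of codimension at least $d/2$. The space $Y$ of \eqref{heavy} gives
$$\Phi(U_{n-d})\ge\beta d/2-2\alpha s-\ell\lambda=G/16-G/64-\ell\lambda>G/32,$$
which contradicts \eqref{out}.

2. Let $Z\supset V_{n-d/2}$ be proper and $s$-heavy. Now \eqref{heavy} gives $\Phi(U_{n-d/2})\ge\beta-2\alpha s-\ell\lambda>0$. So $Y+U_{n-d/2}\ne E$ for every maximizer $Y$, and by \eqref{nested} we have $Y_*+U_{n-d/2}\ne E$. Since $(Y_*+V_i)\cap E=Y_*+U_i$, the space $Y_*+V_{n-d/2}$ is proper, although $Y_*+V_{n-d}$ has codimension less than $d/4$. Thus $Y_*$ has at least $d/4$ stalls $i\ge n-d$. On $\cB(d,s')$ they are all $s'$-costly, and Lemma~\ref{lem:stall} applies.
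\end{proof}

\noindent{\bf Proof of Proposition~\ref{upper}.} We work successively with all $n$ coordinates, with the last $O(n/\lambda^3)$ of them, and with much shorter final segments.

Let $d_*$ be a power of $2$ in $[n/\lambda^3,2n/\lambda^3]$. Apply Lemma~\ref{lem:descent} with $\ell=n$, $m=0$, $d=d_*$, $\alpha=\lambda$ and $\beta=n\lambda/(10d_*)$. The left-hand side of \eqref{budget} is $(\frac12-o(1))n\lambda$ and the right-hand side is $\frac25n\lambda$. So $\Phi(V_{n-d_*})<n\lambda/40$, except with probability $\e^{-cd_*^2}$. If $\cA(d_*,n/100)$ fails, then \eqref{heavy} gives
$$\Phi(V_{n-d_*})\ge n\lambda/20-n\lambda/50-n\ln(10\lambda^2)>n\lambda/40 .$$
Hence $\cA(d_*,n/100)$ holds with probability at least $1-\e^{-cd_*^2}$.

Next apply part 1 of Lemma~\ref{lem:transfer} with $\ell=2d_*$ and $\sigma=n/100$, and put $\sigma_*=n/(1024\lambda^3)$. Except with probability $C\e^{-cn^{2/3}}$,
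\begin{equation}\label{allA}
\cA(d,\sigma_*)\mbox{ holds for every power of two } d\in[n^{1/3},n^{9/10}].
\end{equation}

Finally, let $\kappa>0$ be a small constant, and let $r$ be a power of $2$ between $\kappa\sqrt n/\lambda^2$ and $2\kappa\sqrt n/\lambda^2$. Let $J$ be the least integer with $4^J\ge r$, and set
$$d_j=2^{-j}r,\qquad s_j=4^j/2,\qquad \ell_j=2^{10+j}r .$$
The event $\cB(d_0,s_0)$ always holds, by \eqref{odl}. For $0\le j<J$, we use part 2 of Lemma~\ref{lem:transfer} with $(\ell,d,\sigma,s',s)=(\ell_j,d_j,\sigma_*,s_j,s_{j+1})$. Its hypotheses are met: $d_j\ge\sqrt r\ge n^{1/5}$, $\ell_j\le n^{4/5}$, $s_{j+1}=\ell_j/(512d_j)$, and
$$16\ell_j\lambda d_j\le2^{16}\kappa^2n/\lambda^3<G$$
if $\kappa$ is small enough. The event $\cA(\ell_j/2,\sigma_*)$ is part of \eqref{allA}. Each of $\ell_j$, $d_j^2$ and $s_jd_j$ is at least $r/2$, so passing from $\cB(d_j,s_j)$ to $\cB(d_{j+1},s_{j+1})$ costs at most $C\e^{-cr}$. Therefore $\cB(d_J,s_J)$ fails with probability at most $C\lambda\e^{-cr}$.

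On $\cB(d_J,s_J)$, the space $V_{n-1}$ is not $s_J$-heavy. If $M_n$ is singular, the zero subspace then has an $s_J$-costly stall. Since $s_J\ge r/2$, Lemma~\ref{lem:stall} gives
$$\P(M_n\mbox{ is singular})\le C\lambda\e^{-cr}+Cp_0^{r/4},$$
as required. Small values of $n$ are covered by increasing $C$. \qed

\medskip

For the lower bound, the adversary prescribes the last coordinates of a kernel vector and solves for the others in integers. The next lemma, also proved in the appendix, says that the solution is not too large. Put $z=\lceil\sqrt{n\lambda}\,\rceil$ and $H=\e^{3z}$.

\begin{lem}\label{lem:inverse}
Let $A$ be an $m\times N$ matrix of independent fair bits, with $N=m+200z\lceil\lambda\rceil\le n$. With probability $1-o(1)$, each coordinate vector $e_i\in\Z^m$ equals $Ay$ for some $y\in\Z^N$ with $|y|_\infty\le H^5$.
\end{lem}

\noindent{\bf Proof of Proposition~\ref{lower}.} Put $\delta=\frac12-\rho$, $b=\lceil4\lambda/\delta^2\rceil$, $t=26z$ and $\ell=2b(t+1)$, so that $2^t\ge H^6$. Let $v\in\Z^\ell$ consist of blocks numbered $j=t,t-1,\dots,0$, in this order. Block $j$ has $b$ coordinates equal to $2^j$ and $b$ coordinates equal to $-2^j$.

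Given an integer $S_0$ with $|S_0|\le2^t$, we \emph{steer} a vector $\xi\in\{0,1\}^\ell$ as follows. Let $S$ be the sum of $S_0$ and of the terms $\xi_kv_k$ drawn so far. Suppose that $|S|\le2\delta b2^j$ at the start of block $j$, and let $u=S/(b2^{j+1})\in[-\delta,\delta]$. Draw the bits of this block independently, with mean $\frac12-u$ where $v$ is positive and $\frac12+u$ where $v$ is negative. If the bound on $S$ fails, use fair bits instead. All conditional probabilities lie in $[\rho,1-\rho]$.

When the bound holds, the new value of $S$ has mean zero. By Hoeffding's inequality it satisfies $|S|\le\delta b2^j$, which is the bound needed for the next block, except with probability $2\e^{-\delta^2b}\le2n^{-4}$. If the last block starts with $|S|\le2\delta b\le b$, one of its outcomes makes $S$ vanish. Hence
\begin{equation}\label{steer}
\P\big(|S_0+\xi\cdot v|>b\big)\le n^{-2},\qquad \P(S_0+\xi\cdot v=0)\ge\tfrac12\rho^{2b}.
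\end{equation}

Let $N=n-\ell$ and $m=N-200z\lceil\lambda\rceil$. In every row, the first $N$ entries are independent fair bits. In each of the first $m$ rows, the last $\ell$ entries are steered with $S_0=0$. By \eqref{steer} and Lemma~\ref{lem:inverse}, with probability $1-o(1)$ there is $y\in\Z^N$ such that $(y,v)$ is orthogonal to these $m$ rows and $\sum_k|y_k|\le n^2bH^5\le2^t$. If there is no such $y$, complete the matrix with fair bits.

Otherwise, fix such a $y$. In each later row $i$, steer the last $\ell$ entries with $S_0=\sum_{k\le N}a_{ik}y_k$. The resulting matrix satisfies (A). By \eqref{steer}, it annihilates the non-zero vector $(y,v)$ with probability at least $\frac12(\frac12\rho^{2b})^{n-m}$. As $b\le C\lambda$ and $n-m\le Cz\lambda$, this is at least $\exp(-C\sqrt n\lambda^{5/2})$. \qed

\begin{rem}\label{ill}
Take instead $t=\lfloor n/(2b)\rfloor-1$, and steer every row with $S_0=0$. The first bound in \eqref{steer} still holds, while $|v|\ge2^t$. This gives a matrix satisfying \emph{(A)} whose least singular value is at most $\e^{-cn/\ln n}$ with probability at least $1-1/n$.
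\end{rem}

\section{Appendix}

It remains to prove Lemmas~\ref{lem:RM} and~\ref{lem:inverse}. For the first we need the reverse Minkowski theorem \cite[Theorem~1.2]{RS}: if every sublattice of a Euclidean lattice $\Gamma$ of rank $k\ge1$ has covolume at least $1$, then
\begin{equation}\label{RM}
\sum_{x\in\Gamma}\exp\big(-\pi\theta^2\|x\|^2\big)\le\frac32\qquad\mbox{for }\theta\ge10(\ln k+2).
\end{equation}

\noindent{\bf Proof of Lemma~\ref{lem:RM}.} All covolumes and projections refer to $\|\cdot\|$. Let $L$ be generated by $T-T$, and let $\tau=\lambda^2\sqrt{\ell/s}$. Choose a sublattice $L_0\subset L$ which minimizes $\covol(L_0)/\tau^{\rank L_0}$. It is saturated in $L$, and comparison with $\{0\}$ gives $\covol L_0\le\tau^\ell$.

Let $\Gamma$ be the projection of $L$ onto the orthogonal complement of $L_0$. A sublattice $\Gamma'\subset\Gamma$ has a preimage of covolume $\covol(L_0)\covol(\Gamma')$, so minimality gives $\covol\Gamma'\ge\tau^{\rank\Gamma'}$. Apply \eqref{RM} to $\Gamma/\tau$ with $\theta=20\lambda$. The number of non-zero points of $\Gamma$ of norm at most $4B\sqrt\ell$ is an integer not exceeding $\e^u/2$, where $u=6400\pi B^2s/\lambda^2$. Counting the origin, there are thus at most $\e^u\le p_0^{-s}$ such points. This is also true if $\Gamma=\{0\}$.

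It follows that $T$ is covered by at most $p_0^{-s}$ translates of the span of $L_0$. By \eqref{odl} we have $p_0^s\le p_0^{-s}p_0^{\ell-\rank L_0}$, that is, $\rank L_0\ge\ell-2s$. \qed

\medskip

\noindent{\bf Proof of Lemma~\ref{lem:inverse}.} Let $A_0$ consist of the first $m$ columns. If its rank modulo a prime $p$ is less than $m-z$, then some $z$ columns lie in the span of the others. This has probability at most $2^m2^{-z^2}$, since \eqref{odl} holds for fair bits modulo every prime, with $p_0$ replaced by $\frac12$. We may therefore assume that $A_0$ has rank at least $m-z$ modulo every prime $p\le H^2$.

Say that $x\in\Z^m$ is \emph{$p$-good} for a matrix $A'$ if $kx=A'y$ for an integer $k$ prime to $p$ and an integer vector $y$, with $|k|,|y|_\infty\le H$. This property persists when columns are appended to $A'$.

Fix $p\le H^2$, and condition on an initial set of columns containing $A_0$. Expose a batch of $100z$ further columns, so that there are $N'\le n$ in all. The kernel of the exposed matrix has the same height as its row space, which is at most $n\lambda/2$. The product of its successive minima is thus at most $\e^{n\lambda}$, and at most $z$ of them exceed $\e^{z}$. So the kernel contains a saturated lattice $L$ of rank at least $N'-m-z$, with a basis of vectors of length at most $H$.

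Let $I$ be the set of columns of the batch at which all vectors of $L$ vanish modulo $p$. The reduction of $L$ has dimension $\rank L$, and it lies in the kernel modulo $p$ of the matrix with $I$ deleted. That kernel has dimension at most $N'-|I|-(m-z)$. Hence $|I|\le2z$. A column of the batch outside $I$ is $p$-good for the other $N'-1$ columns. By exchangeability, the last column is $p$-good for its predecessors with probability at least $49/50$. By Markov's inequality, with probability at least $24/25$, more than half of $\{0,1\}^m$ is $p$-good once the batch is exposed.

After $\lceil\lambda\rceil$ batches, this fails with probability at most $n^{-3}$. When it holds, there are for each $i$ two $p$-good vectors $x$ and $x+e_i$. Eliminating $x$ gives
\begin{equation}\label{rel}
ke_i=Ay,\qquad p\nmid k,\qquad |k|\le H^2,\qquad |y|_\infty\le2H^2 .
\end{equation}

Use the first $\lceil\lambda\rceil$ batches with $p=2$, obtaining \eqref{rel} with integers $k=k_i\ne0$. At most $n^2$ primes divide some $k_i$, and they are known before the other $\lceil\lambda\rceil$ batches are exposed. With probability $1-o(1)$, those batches give \eqref{rel} for all these primes. For each $i$ we then have at most $n$ relations \eqref{rel} whose coefficients $k$ have greatest common divisor $1$. In a B\'ezout identity for them, reduce all multipliers except that of $k_i$ modulo $k_i$. All multipliers are then at most $2nH^2$, and we obtain $e_i=Ay$ with $|y|_\infty\le4n^2H^4\le H^5$. \qed

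\end{document}
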